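# A CRITICAL DIMENSION FOR TENSOR SPECTRAL CLUSTERING WITH NEAREST-NEIGHBOR AFFINITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several recent clustering methods add an affinity tensor of order $m\ge3$ to a pairwise spectral objective and optimize over orthonormal embeddings. We determine what the tensor contributes in large samples. Take $n$ samples from a smooth positive density on a closed connected $d$-manifold. Build a graph Laplacian and a tensor of positive, scale-invariant shape weights from $k$ nearest neighbors, with $\log n\ll k\ll n$. For two or more clusters, some weighting of the tensor gives the global minimizers a limit other than the ordinary spectral embedding if and only if $d(m-2)\le4$. For triplets, the critical dimension is therefore four. Above the critical dimension there is a sharp threshold on the weight, independent of the manifold and the density. Below this threshold the limit is spectral, and above it every column collapses onto $O(k)$ samples. We also treat the energy of DTMVC, which uses a full distance matrix and fixed $k$. For a fixed norm, under density and eigengap assumptions, its columns collapse successively at weights of order $n^{3/2}$. Finally, in the manifold model, an entrywise bound prevents collapse in every dimension. For odd $m$, sending first $n$ and then the rescaled weight to infinity yields disjoint clusters of prescribed mass and minimum total perimeter.

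## 1 INTRODUCTION

A spectral embedding of $n$ objects is a matrix $F=[f_1,\dots,f_c]$ with orthonormal columns. Given a pairwise matrix $L$ and an affinity tensor $\mathcal A$, two ways of choosing it are

$$\text{Pairwise:}\quad\min_F\ \operatorname{Tr}(F^\top LF),\qquad\qquad\text{Tensor:}\quad\min_F\ \operatorname{Tr}(F^\top LF)-\beta\sum_{\ell=1}^c\langle\mathcal A,f_\ell^{\otimes m}\rangle .$$

Cai et al. (2023; 2024) use objectives of the second kind. The multi-view time-series method DTMVC (Anonymous, 2027) adopts one within each view, with $\mathcal A$ recording the shapes of nearest-neighbor triangles. The purpose is to let local geometry improve on the pairwise embedding. The analysis of DTMVC proves stationarity of accumulation points, but it leaves open whether the optimal embedding reflects this geometry.

The answer depends on a competition between scales. Suppose $L$ is a neighborhood Laplacian on $d$-dimensional data. A unit vector spread over a region $R$ neighborhoods wide pays a pairwise cost of order $R^{-2}$ and earns a tensor reward of order $R^{-d(m-2)/2}$. If $d(m-2)>4$, a weight large enough to affect whole clusters therefore favors a single neighborhood over any cluster.

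We turn this comparison into limit theorems with sharp constants.

- For manifold data with $\log n\ll k\ll n$, global minimizers can have a nonspectral limit exactly when $d(m-2)\le4$. We identify the collapse threshold as a variational constant that depends only on $d$, $m$ and the shape weight (Theorem 1).
- For the DTMVC energy with a fixed norm, under density and eigengap assumptions, we locate a sequence of transitions. At each one, eigenvectors are exchanged for vectors concentrated on boundedly many samples (Theorem 2).
- For manifold data, bounding the entries of $F$ removes the dimension restriction. At odd orders the tensor term then acts as a rounding potential, and an iterated limit solves a minimum-perimeter problem exactly (Theorem 3).

## 2 RELATED WORK

**Pairwise and higher-order clustering.** Large-sample limits of pairwise spectral clustering were obtained by von Luxburg et al. (2008), García Trillos & Slepčev (2018), and Calder & García Trillos (2022). Higher-order methods with guarantees commonly reduce the tensor to a matrix before computing an embedding (Arias-Castro et al., 2011; Ghoshdastidar & Dukkipati, 2017; Välimaa & Leskelä, 2025). For block models, Ke et al. (2019) truncate large rows during tensor power iteration, an idea close to our entrywise bound. Voss et al. (2016) optimize nonquadratic contrasts inside a fixed spectral subspace. We know of no earlier continuum limit for the degree-$m$ objective in which the subspace is free.

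**Concentration and phase transitions.** The relation $d(m-2)=4$ is the mass-critical exponent of the nonlinear Schrödinger equation. Weinstein (1999) proved that it governs excitation thresholds on $\mathbb Z^d$, and characterized the threshold by a Gagliardo–Nirenberg quotient. That is the closest mathematical precedent, and our constant follows his definition. Here the graph is random, the interaction couples distinct samples, and the unknown is an orthonormal frame. Dimension-dependent spikes also occur in semi-supervised learning, where pointwise label constraints cause them (Nadler et al., 2009). Our proofs use the concentration argument of Lions (1984), IMS localization (Cycon et al., 1987), and nonlocal compactness in the style of Bourgain et al. (2001). The perimeter limit uses the method of Modica (1987). Bertozzi & Flenner (2012) introduced explicit double-well penalties for graph classification.

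## 3 MODEL

**Notation.** We write $|f|$ for the Euclidean norm and $\|u\|$ for the $L^2$ norm. Constants in $C$, $\lesssim$ and $\asymp$ may depend on the fixed model and on the given weight sequence, but not on $n$ or on a small parameter $\eta$. A constant $C_\eta$ may depend on $\eta$.

### 3.1 The Sample Objective

**Assumption A.** The set $M\subset\mathbb R^p$ is a smooth, compact, connected $d$-manifold without boundary, with $d\ge1$. The samples $x_1,x_2,\dots$ are independent with law $\mu$, whose density $\rho$ is smooth and positive. The integers $c\ge2$ and $m\ge3$ are fixed, $k/\log n\to\infty$, and $k/n\to0$. The shape weight $\omega$ is a continuous function of the distances among $m$ distinct points. It is invariant under permutation and scaling, and is bounded between two positive constants.

Let $\mathcal N(i)$ contain the $k$ nearest other samples to $x_i$. An $m$-set is a hyperedge if one of its members has all the others as neighbors. Set $\mathcal A_{i_1\dots i_m}=\omega(x_{i_1},\dots,x_{i_m})$ on hyperedges, and zero elsewhere. DTMVC uses this construction with $m=3$ and
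$$\omega=(3-\cos\psi_1-\cos\psi_2-\cos\psi_3)/6\in[1/4,1/3],$$
where the $\psi_i$ are the angles of the triangle. Define

$$D_n(f)=\frac1k\sum_i\sum_{j\in\mathcal N(i)}(f_i-f_j)^2,\qquad S_n(f)=k^{-m/2}\langle\mathcal A,f^{\otimes m}\rangle .$$

For weights $t_n\ge0$, we study

$$\min_{F^\top F=I_c}\ \sum_{\ell=1}^c\big[D_n(f_\ell)-t_nS_n(f_\ell)\big].\tag{1}$$

Throughout,
$$h=(k/n)^{1/d},\qquad a=d(m-2)/4 .$$

### 3.2 The Neighborhood Scale

Let $B\subset\mathbb R^d$ be the centered ball of volume one. Set $w(y_1,\dots,y_m)=\omega(y_1,\dots,y_m)$ if some $y_i+B$ contains all $m$ points, and $w=0$ otherwise. For $\varphi\in L^2(\mathbb R^d)$, define

$$D_*(\varphi)=\iint_{y-z\in B}(\varphi(y)-\varphi(z))^2,\qquad S_*(\varphi)=\int w\,\varphi^{\otimes m},\qquad t_*=\inf_{\|\varphi\|=1,\ S_*(\varphi)>0}\frac{D_*(\varphi)}{S_*(\varphi)}.\tag{2}$$

### 3.3 The Manifold Scale

Multiply the metric of $M$ by $\rho^{2/d}$, so that its volume measure becomes $\mu$. Gradients and perimeters on $M$ refer to this metric. Put
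$$\sigma=\int_B\frac{|y|^2}{d}\,dy,\qquad \bar w=\int w(0,y_2,\dots,y_m)\,dy_2\cdots dy_m,\qquad \mathcal D(u)=\sigma\int|\nabla u|^2d\mu .$$
A *frame* is a tuple $u=(u_1,\dots,u_c)$ of $H^1$ functions that is orthonormal in $L^2(\mu)$. Define

$$J_b(u)=\sum_\ell\Big[\mathcal D(u_\ell)-b\bar w\int u_\ell^m\,d\mu\Big].\tag{3}$$

A frame is *spectral* if it minimizes $J_0$, that is, if it spans $c$ lowest Laplacian eigenfunctions.

Vectors $f\in\mathbb R^n$ *converge* to $u\in L^2(\mu)$ if $n^{-1}\sum_i(\sqrt nf_i-v(x_i))^2\to\|u-v\|^2$ for every continuous $v$. Embeddings converge columnwise. A sequence is *precompact* if each subsequence has a convergent subsequence.

## 4 MAIN RESULTS

### 4.1 The Critical Dimension

**Theorem 1.** *Under Assumption A, $t_*=0$ if $a<1$, and $0<t_*<\infty$ if $a\ge1$. Almost surely, the following hold for all weights $t_n$ and all global minimizers $F_n$ of (1). Write $b_n=t_nh^{2a-2}$.*

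*(i) Suppose $a\le1$ and $b_n\to b<\infty$, with $b<t_*$ if $a=1$. Then $(F_n)$ is precompact and its limit points minimize $J_b$. If $b>0$, the span of a limit point has no basis of Laplacian eigenfunctions.*

*(ii) Suppose $a>1$. Whatever the weights, every limit point of $(F_n)$ is spectral. If $\limsup t_n<t_*$, the sequence is precompact.*

*(iii) Suppose $a\ge1$ and $\liminf t_n>t_*$. For every $\eta>0$ and all large $n$, each column has squared mass at least $1-\eta$ in one ball of radius $C_\eta h$, which contains $O_\eta(k)$ samples. If $a<1$ and $b_n\to\infty$, each column has such mass in a ball of radius $C_\eta\big(h+b_n^{-1/(2-2a)}\big)$.*

Appendix A contains the proof. A nonspectral limit is possible precisely for $d\le4$ with triplets, $d\le2$ with quadruples, and $d=1$ at orders five and six. It is impossible at higher orders.

The collapsed columns in (iii) are asymptotically orthogonal to the normalized indicator of any cluster containing a fixed fraction of the data. Parts (ii) and (iii) do not use connectedness, so collapse occurs even for perfectly separated clusters. In regime (i), the shape weights enter the limit only through the number $\bar w$.

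### 4.2 The DTMVC Energy

DTMVC keeps $k$ fixed and uses all pairwise distances. Once its normalizing constants are frozen, its dissimilarity of states and first differences is a norm on trajectories.

**Assumption B.** The samples are independent with a compactly supported density on $\mathbb R^p$ that is bounded above and away from zero on some ball. The distances $\Delta_{ij}$ come from a fixed norm. The tensor $\mathcal A$ is built from these distances with $m=3$, fixed $k\ge2$, and the angular weight above.

With $\mathcal W=\mathcal A/\|\mathcal A\|_F$, the energy of one view is, up to an additive constant,

$$\tfrac12\operatorname{Tr}(F^\top\Delta F)-\beta_n\sum_\ell\langle\mathcal W,f_\ell^{\otimes3}\rangle,\qquad F^\top F=I_c.\tag{4}$$

Put $s_n=\max_{|f|=1}\langle\mathcal W,f^{\otimes3}\rangle$. Let $\theta_1\ge\theta_2\ge\cdots$ be the positive eigenvalues, padded with zeros, of the population integral operator whose kernel is $-\frac12$ times the distance.

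**Theorem 2.** *Under Assumption B, $s_n\asymp n^{-1/2}$ almost surely. Suppose $\theta_c>\theta_{c+1}$ and*
$$\beta_ns_n/n\to t\in[0,\infty]\setminus\{\theta_1,\dots,\theta_c\},\qquad j=\#\{i\le c:\theta_i>t\}.$$
*Almost surely, for every $\eta>0$ and all large $n$, each global minimizer of (4) has $j$ columns within distance $\eta$ of the span of the $j$ lowest eigenvectors of $\Delta$. Each remaining column has squared mass at least $1-\eta$ on at most $C_\eta$ samples. The same holds for embeddings whose energy is within $o(n)$ of the minimum.*

Appendix B proves this. It also shows that the conclusion applies to each view of the full DTMVC objective when the two coupling weights are $o(n)$ and $n\ll\beta_n\lesssim n^{3/2}$.

### 4.3 Bounded Embeddings

**Theorem 3.** *Under Assumption A, fix $K>\sqrt c$ and $b>0$, and take $t_n=bh^{2-2a}$. Add the constraints $|F_{i\ell}|\le K/\sqrt n$ to (1). Almost surely, in every dimension:*

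*(i) The constrained global minimizers are precompact. Each limit point $u^b$ satisfies $J_b(u^b)\le J_b(v)$ for all frames $v$ with $\max_\ell\|v_\ell\|_\infty<K$.*

*(ii) Suppose $m$ is odd. As $b\to\infty$, any choice of limit points $u^b$ is precompact in $L^2$. Every limit has the form $K(1_{\Omega_1},\dots,1_{\Omega_c})$, where the $\Omega_\ell$ minimize $\sum_\ell\operatorname{Per}(\Omega_\ell)$ among disjoint sets of mass $K^{-2}$ each.*

*(iii) If $K$ is sufficiently large and $b\le b_0(K)$ for a suitable $b_0(K)>0$, the added constraints are inactive for large $n$. The constrained minimizers are then local minimizers of (1), and their limit points are not spectral.*

Appendix C contains the proof. When $a>1$, the weights in (iii) tend to infinity. Convergent nonspectral local minimizers then coexist with collapsed global minimizers.

## 5 CONCLUSION

In the manifold model, a nearest-neighbor affinity tensor can move the limit of the optimal orthonormal embedding away from the spectral subspace only when $d(m-2)\le4$. In higher dimensions, weights on the two sides of a sharp threshold give the spectral limit and collapse. An entrywise bound removes this restriction and, at odd orders, leads to minimum-perimeter clusters.

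These results are asymptotic and concern minimizers, so they do not predict the output of a particular solver. We have not determined the behavior exactly at the thresholds. Nor have we analyzed row normalization after collapse, which magnifies the vanishing tails of the columns.

## A PROOF OF THEOREM 1

We work on the probability-one event of Lemma 1. Lemmas 1–4 follow the main argument.

For $q\ge2$, define
$$N_q(f)=\sum_Q\Big(\sum_{x_i\in Q}f_i^2\Big)^{q/2},\qquad N_q(\varphi)=\sum_Q\Big(\int_Q\varphi^2\Big)^{q/2},\qquad N=N_m .$$
The first sum runs over grid cubes of side $h$ in $\mathbb R^p$, and the second over unit grid cubes in $\mathbb R^d$. Each $N_q^{1/q}$ is a norm, and $N_q\le1$ on unit vectors.

The symbols $D$, $S$ and $E=D-tS$ without subscripts refer to either setting. Hyperedges have diameter $O(h)$, and cubes contain $O(k)$ samples. Cauchy–Schwarz on products of cubes, followed by Hölder's inequality, therefore bounds the multilinear form of $S$:

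$$|S(g_1,\dots,g_m)|\lesssim\prod_iN(g_i)^{1/m}.\tag{A.1}$$

Put $e(t)=\inf_{\|\varphi\|=1}E_*(\varphi)$, which is nonpositive by the dilations in Step 1. For $\|\varphi\|\le1$, and for $g$ of norm $r\in(0,1]$, homogeneity gives

$$E_*(\varphi)\ge\|\varphi\|^me(t),\qquad t_*S_*(\varphi)\le D_*(\varphi),\qquad E(g)\le0\ \Rightarrow\ E(g/r)\le E(g)/r^2.\tag{A.2}$$

**Step 1. The threshold.** Fix a smooth, nonnegative, compactly supported unit function $\varphi$. For $R\ge1$, its dilation $R^{-d/2}\varphi(\cdot/R)$ has $D_*\lesssim R^{-2}$ and $S_*\gtrsim R^{-2a}$. Hence $t_*<\infty$, and $t_*=0$ if $a<1$. If $a\ge1$, then (A.1) and Lemma 2 give $S_*\lesssim N\le N_{2+4/d}\lesssim D_*$ on unit functions, so $t_*>0$.

Define
$$\nu(t)=\min\{t,t^{1/(1-a)}\}\ \text{ if }a<1,\qquad \nu(t)=t\ \text{ if }a\ge1.$$
For $a<1$ and $0<t\le1$, taking $R$ to be a large multiple of $t^{-1/(2-2a)}$ gives $-e(t)\gtrsim\nu(t)$. Also $e(t)\le(t/t')e(t')$ for $t\ge t'>0$. Under either hypothesis of (iii), the quantities $e=e(t_n)$ and $\nu=\nu(t_n)$ therefore satisfy

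$$-e\gtrsim\nu,\qquad\nu/h^2\to\infty.\tag{A.3}$$

**Step 2. Collapse.** Assume (A.3), write $t=t_n$, and let $g$ be a unit vector or function with $E(g)\le0$. Then $D(g)\lesssim tN(g)\le t$. If $a<1$, Lemma 2 also gives $N(g)\lesssim(D(g)+h^2)^a$. Consequently,

$$D(g)+tN(g)\lesssim\nu.\tag{A.4}$$

Fix a small $\eta$. Choose $R=C_\eta\min\{1,\nu\}^{-1/2}$ so that $R\ge1/\eta$ and $(\eta R)^{-2}\le\eta\nu$. By (A.3), $Rh\to0$.

*Upper bound.* Take a unit $\varphi$ with $E_*(\varphi)\le e+\eta\nu$, and split it by Lemma 3 at scale $R$. By (A.4), the pieces have total energy at most $e+C\eta\nu<0$. Their squared norms sum to one, so (A.2) shows that some normalized piece satisfies the same energy bound.

Apply Lemma 1(b) to this piece at $c$ distinct points of $M$, and normalize using (A.2). We obtain $c$ unit vectors with disjoint supports, each with

$$E_n\le e+C\eta\nu.\tag{A.5}$$

*Lower bound.* Let $|f|=1$ and $E_n(f)\le0$. Split $f$ into pieces $f^j$ by Lemma 3, and transfer each piece to $\mathbb R^d$ by Lemma 1(a). By (A.4), the total error is $O(\eta\nu)$. Then (A.2) gives

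$$E_n(f)\ge e\sum_j|f^j|^m-C\eta\nu\ge e-C\eta\nu.\tag{A.6}$$

The bound $E_n(f)\ge e-C\eta\nu$ also holds when $E_n(f)>0$.

Comparison with (A.5) shows that every column of a minimizer has energy at most $e+C\eta\nu$. By (A.3) and (A.6), its pieces satisfy $\sum_j|f^j|^m\ge1-C\eta$. Since $\sum_j|f^j|^2=1$ and $m>2$, one piece has squared norm at least $1-C\eta$. Its support has diameter $O(Rh)$. For $a<1$ and $t\le1$, we have $h\nu^{-1/2}=b_n^{-1/(2-2a)}$. This proves (iii).

**Step 3. Compactness.** Assume the hypotheses of (i), or that $a>1$ and $\limsup t_n<t_*$. We claim that, for some $\kappa>0$,

$$E_n(f)\ge\kappa D_n(f)-Ch^2\qquad(|f|=1).\tag{A.7}$$

If $a<1$, then $t_nS_n(f)\lesssim h^{2-2a}(D_n(f)+h^2)^a$, and Young's inequality gives the claim.

If $a\ge1$, apply Lemma 3 with $Rh$ a small constant, and then Lemma 1(a). Using (A.2) and $N\lesssim D_n+h^2$, we obtain
$$S_n(f)\le\sum_jS_*(\varphi^j)+C\eta N(f)\le(t_*^{-1}+C\eta)D_n(f)+C_\eta h^2 .$$
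A sufficiently small fixed $\eta$ gives (A.7).

The samples of a smooth frame $v$, divided by $\sqrt n$, have Gram matrix $I_c+o(1)$. By Lemma 4(b), orthonormalizing them gives a competitor of energy

$$h^2\big(J_{b_n}(v)+o(1)\big).\tag{A.8}$$

Here $b_n$ is bounded. Thus the columns of $F_n$ have $D_n=O(h^2)$, and Lemma 4(a) gives precompactness.

**Step 4. The limit for $a\le1$.** Suppose a column $f$ converges to $u$. Take a smooth $v$ within distance one of $u$ in $H^1$, and put $g_i=v(x_i)/\sqrt n$. Lemma 2 gives
$$N(f)+N(g)\lesssim h^{2a},\qquad N(f-g)\lesssim h^{2a}|f-g|^{m-2a}.$$
By (A.1),
$$\limsup h^{-2a}|S_n(f)-S_n(g)|\lesssim\|u-v\|^{1-2a/m}.$$
Let $v\to u$ in $H^1$, which embeds in $L^m$ because $m\le2+4/d$. Lemma 4(b) yields $h^{-2a}S_n(f)\to\bar w\int u^md\mu$. Lemma 4(a), (A.8), and the density of smooth frames now show that limit points minimize $J_b$.

A minimizing frame satisfies, weakly,
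$$2\mathcal Lu_\ell-mb\bar w\,u_\ell^{m-1}\in\operatorname{span}(u_1,\dots,u_c),$$
where $\mathcal L$ is the operator of $\mathcal D$. Suppose $b>0$ and the span has a basis of eigenfunctions. Then $u$ is smooth, and its values solve a fixed polynomial system
$$z_\ell^{m-1}=\sum_j\Lambda_{\ell j}z_j,\qquad\ell=1,\dots,c.$$
Modulo these equations, every polynomial reduces to one with all exponents below $m-1$. The quotient algebra is finite-dimensional, so the system has finitely many solutions. Since $M$ is connected, $u$ is constant. This contradicts orthonormality for $c\ge2$ and proves (i).

**Step 5. The limit for $a>1$.** Suppose $F_n$ converges along a subsequence. Strong convergence implies that the mass on any $o(n)$ samples tends to zero. By (iii), $t_n$ is bounded along this subsequence, and hence $b_n\to0$.

Put $q=2+4/d<m$. For each column, Lemma 2 gives
$$|S_n(f)|\lesssim\max_Q\Big(\sum_{x_i\in Q}f_i^2\Big)^{(m-q)/2}N_q(f)=o(1)\,\big(D_n(f)+h^2\big).$$
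By (A.8), $\limsup h^{-2}\sum_\ell D_n(f_\ell)\le\min J_0$. Lemma 4(a) shows that the limit is spectral. Together with Step 3, this proves (ii). □

**Lemma 1.** *Almost surely, for large $n$ there is a partition $U_1,\dots,U_n$ of $M$ such that $\mu(U_i)=(1+o(1))/n$ and every point of $U_i$ is within $o(h)$ of $x_i$. The $k$th neighbor of $x_i$ is at distance $(1+o(1))r_B\rho(x_i)^{-1/d}h$, where $r_B$ is the radius of $B$. These estimates are uniform in $i$. For each $\eta\in(0,1)$ there is $\delta>0$ such that, for large $n$:*

*(a) If the support of $f$ has diameter at most $\delta$, there is $\varphi\in L^2(\mathbb R^d)$ with*
$$\|\varphi\|=|f|,\quad N_q(\varphi)\asymp N_q(f),\quad D_*(\varphi)\le(1+\eta)D_n(f),\quad S_*(\varphi)\ge S_n(f)-\eta N(f).$$

*(b) If the support of $\varphi$ has diameter at most $R\in[1,\delta/h]$ and $x\in M$, there is $f$ supported within $CRh$ of $x$ with*
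$$|f|\le\|\varphi\|,\quad D_n(f)\le(1+\eta)D_*(\varphi),\quad S_n(f)\ge S_*(\varphi)-\eta N(\varphi).$$

*Proof.* Take the Voronoi cells of a maximal $r$-separated subset of $M$, where $r=h(\log n/k)^{1/(2d)}$. Each cell has diameter $o(h)$ and expected sample count $\gtrsim\sqrt{k\log n}\gg\log n$. By Chernoff's bound and Borel–Cantelli, all counts are $1+o(1)$ times their means. Divide each cell equally among its samples to obtain the $U_i$. Counting cells in balls gives the neighbor radius.

Let $\pi_x$ be the orthogonal projection onto the tangent space at $x$. For small $\eta'>0$, consider the charts
$$T_\pm(z)=(1\pm\eta')\rho(x)^{1/d}\pi_x(z-x)/h .$$
On a sufficiently small ball, whose radius is independent of $x$ and $n$, the relative distortion of $\pi_x$ and the relative variation of $\rho$ are much smaller than $\eta'$. The sets $V_i=T_\pm(U_i)$ then have volume $(1+O(\eta'))/k$. For $i\ne j$:

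- Under $T_+$, if $V_i-V_j$ meets $B$, then $j\in\mathcal N(i)$.
- Under $T_-$, if $j\in\mathcal N(i)$, then $V_i-V_j\subset B$.

For (a), use $T_+$ and set $\varphi=\sqrt k\sum_if_i1_{V_i}$. For (b), translate the support of $\varphi$ to the origin, use $T_-$, and let $\sqrt kf_i$ be the mean of $\varphi$ on $V_i$. The two inclusions, with Jensen's inequality in (b), give the bounds on norms and on $D$ up to factors $1+O(\eta')$. Each cube of either grid corresponds to boundedly many cubes of the other, which gives the comparison of $N_q$.

In both cases $S_n(f)=\int w_n\varphi^{\otimes m}$, where $w_n=(1+O(\eta'))\mathcal A_{i_1\dots i_m}$ on $V_{i_1}\times\dots\times V_{i_m}$. Both $w_n$ and $w$ are bounded and supported on tuples of bounded diameter. By continuity and scale invariance of $\omega$, they are uniformly close within the chart, except where some distance is near $0$ or $r_B$. This exceptional set has small volume in each product of unit cubes.

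The $L^2$ norm of $w_n-w$ on each such product is therefore arbitrarily small, for small $\eta'$ and large $n$. The proof of (A.1) bounds $|S_n(f)-S_*(\varphi)|$ by an arbitrarily small multiple of $N(\varphi)$. A final rescaling by $1+O(\eta')$ gives the stated norms. □

**Lemma 2.** *Let $2<q\le2+4/d$ and $\alpha=d(q-2)/4$. Then*
$$N_q(\varphi)\lesssim D_*(\varphi)^\alpha\|\varphi\|^{q-2\alpha},\qquad N_q(f)\lesssim\big(D_n(f)+h^2|f|^2\big)^\alpha|f|^{q-2\alpha}.$$

*Proof.* The Fourier symbol of $D_*$ is $2(1-\widehat{1_B}(\xi))\asymp\min\{|\xi|^2,1\}$. Split $\varphi=\varphi_0+\varphi_1$ into frequencies below and above one. Then $\|\nabla\varphi_0\|^2+\|\varphi_1\|^2\lesssim D_*(\varphi)$. Hölder's inequality and the Gagliardo–Nirenberg inequality give
$$N_q(\varphi_0)\le\int|\varphi_0|^q\lesssim\|\nabla\varphi_0\|^{2\alpha}\|\varphi_0\|^{q-2\alpha}.$$
Also $N_q(\varphi_1)\le\|\varphi_1\|^q$. This proves the first bound.

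For the second, take a fixed smooth partition of unity $(\zeta_j)$ on $M$ with small supports. We have $D_n(\zeta_jf)\lesssim D_n(f)+h^2|f|^2$. Apply Lemma 1(a) and the first bound to each $\zeta_jf$, and sum using the triangle inequality. □

**Lemma 3.** *Let $0<\eta<1/4$ and $R\ge1/\eta$. A unit vector $f$ has pieces $f^j=\chi_jf$, where $\sum_j\chi_j^2=1$, with supports of diameter $O(Rh)$ and*
$$\sum_jD(f^j)\le D(f)+\frac C{(\eta R)^2},\qquad\sum_jS(f^j)\ge S(f)-C\eta N(f),\qquad\sum_jN(f^j)\le N(f).$$
*The same holds in $L^2(\mathbb R^d)$ with $h$ replaced by one.*

*Proof.* Choose a $C/\eta$-Lipschitz function $\chi\ge0$ supported in $[-1,1]$, equal to one on $[-\frac12+\eta,\frac12-\eta]$, and satisfying $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$. Form products over coordinates, dilate by $Rh$, and shift the grid uniformly at random. The identity
$$\sum_j\big(\chi_j(x)f_x-\chi_j(y)f_y\big)^2=(f_x-f_y)^2+f_xf_y\sum_j\big(\chi_j(x)-\chi_j(y)\big)^2$$
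gives the first bound for every shift. The third follows cube by cube from $m\ge2$.

For a hyperedge, $\sum_j\prod_i\chi_j(x_i)$ lies in $[0,1]$. It equals one unless the hyperedge meets a transition layer, which has probability $O(\eta)$. The expected loss in $S$ is thus at most $C\eta$ times the value of $S$ at the entrywise absolute value of $f$. By (A.1), some shift gives the second bound. □

**Lemma 4.** *(a) Unit vectors with $D_n(f)=O(h^2)$ form a precompact sequence. If they converge to $u$, then $u\in H^1$ and $\liminf h^{-2}D_n(f)\ge\mathcal D(u)$.*

*(b) If $v$ is smooth and $g_i=v(x_i)/\sqrt n$, then $h^{-2}D_n(g)\to\mathcal D(v)$ and $h^{-2a}S_n(g)\to\bar w\int v^md\mu$.*

*Proof.* Put $\tilde u=\sqrt n\sum_if_i1_{U_i}$. By Lemma 1, convergence of $f$ is equivalent to $L^2(\mu)$ convergence of $\tilde u$. On a small ball $O$ in the fixed chart $hT_+$,
$$\int_O\int_B\Big(\frac{\tilde u(y+hz)-\tilde u(y)}h\Big)^2dz\,dy\le\frac{1+C\eta'}{kh^2}\sum_{i:\,U_i\text{ meets }O}\ \sum_{j\in\mathcal N(i)}(f_i-f_j)^2 .$$
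Convolving $\tilde u$ with a smooth mollifier supported in $hB$ therefore changes it by $O(h)$ in $L^2(O)$ and produces a bounded sequence in $H^1(O)$. Rellich's theorem and a finite cover give compactness and $u\in H^1$.

The difference quotients converge weakly in $L^2(O\times B)$ to $z\cdot\nabla u(y)$. The lower limit of the left side is thus at least $\sigma\int_O|\nabla u|^2$. The chart is an isometry for the metric of Section 3.3 up to a factor $1+O(\eta')$. Sum over finite families of balls with disjoint closures that exhaust $M$ in measure, and let $\eta'\to0$. This proves (a).

For (b), the cells $V_j$ turn sums over neighbors into Riemann sums. Uniformly in $i$,
$$\frac1{kh^2}\sum_{j\in\mathcal N(i)}(v(x_i)-v(x_j))^2=\sigma|\nabla v(x_i)|^2+o(1),\qquad k^{1-m}\sum_{i_2,\dots,i_m}\mathcal A_{ii_2\dots i_m}=\bar w+o(1).$$
Since $v$ varies by $O(h)$ on a hyperedge and $h^{2a}=(k/n)^{m/2-1}$, averaging over $i$ proves both limits. □

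## B PROOF OF THEOREM 2

**Step 1. Bounded degrees.** Almost surely, all pairwise distances are distinct. We use the cone argument of Stone (1977). Cover the unit sphere of the norm by finitely many sets of diameter less than one. If $y$ and $z$ lie in the cone over one such set and $y$ has smaller norm, then $y$ is closer to $z$ than the origin is. A sample is therefore a neighbor of at most $k$ points in each cone centered at it.

Every sample consequently belongs to at least one and at most $C$ triples. It follows that $\|\mathcal A\|_F\asymp\sqrt n$, that $\max_{|f|=1}\langle\mathcal A,f^{\otimes3}\rangle\asymp1$, and that $s_n\asymp n^{-1/2}$.

Put $s(f)=\langle\mathcal W,f^{\otimes3}\rangle/s_n$. Bounded degrees give $|\mathcal A(g,f,f')|\lesssim\|g\|_\infty|f||f'|$. Hence

$$s(f)\le|f-g|^3+C\|g\|_\infty\qquad(|f|,|g|\le1).\tag{B.1}$$

**Step 2. Many nearly optimal spikes.** Let $s_*$ be the supremum of $\max_{|f|=1}\langle\mathcal A,f^{\otimes3}\rangle$ over finite configurations with more than $k$ points and distinct distances. It is finite by Step 1. Choose a configuration $Z$ with value above $(1-\eta)s_*$. Small perturbations, translations and dilations preserve this inequality.

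Inside the ball of Assumption B, place $\asymp n$ disjoint balls of radius $r=n^{-1/p}$. Call one *successful* if its samples form exactly such a copy of $Z$, contained in the concentric ball of radius $r/4$. These samples then have the same neighbor lists as in $Z$.

Each ball is successful with probability bounded away from zero. Moving one sample changes the number of successes by at most two. The bounded-differences inequality and Borel–Cantelli give at least $c$ successes for all large $n$. We obtain $c$ disjointly supported unit vectors with $s(f)\ge1-\eta$ and supports of size $|Z|$.

**Step 3. The transitions.** Set $\Gamma=-\Delta/(2n)$. Minimizing (4) amounts to maximizing
$$G(F)=\operatorname{Tr}(F^\top\Gamma F)+\frac{\beta_ns_n}n\sum_\ell s(f_\ell).$$
Let $F$ be within $o(1)$ of the maximum. If $t=\infty$, boundedness of $\Gamma$ and Step 2 give $s(f_\ell)\to1$ for every $\ell$. Now suppose $t<\infty$.

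For a symmetric square-integrable kernel, the spectrum of the sampled kernel matrix, with zero diagonal and divided by $n$, converges almost surely to the operator spectrum in $\ell^2$ matching distance (Koltchinskii & Giné, 2000). The leading eigenvalues of $\Gamma$ therefore tend to the $\theta_i$.

Choose $J\ge c$ with $\theta_J>0$ and $\theta_{J+1}\le\eta$. Since $\Gamma$ has entries $O(1/n)$, its leading unit eigenvectors $v_1,\dots,v_J$ have entries $O_\eta(n^{-1/2})$. In particular, they are asymptotically orthogonal to the spikes. Orthonormalizing $v_1,\dots,v_j$ together with $c-j$ spikes gives

$$\max G\ge ct+\sum_{i\le j}(\theta_i-t)-C\eta-o(1).\tag{B.2}$$

Let $\Pi$ project onto $v_1,\dots,v_J$. Put $p_i=|F^\top v_i|^2\in[0,1]$ and $z_\ell=|f_\ell-\Pi f_\ell|^2$, so that $\sum_{i\le J}p_i+\sum_\ell z_\ell=c$. By (B.1), $s(f_\ell)\le z_\ell^{3/2}+o(1)$. Moreover,

$$G(F)\le ct+\sum_{i\le J}(\theta_i-t)p_i-t\sum_\ell\big(z_\ell-s(f_\ell)\big)+c\eta+o(1).\tag{B.3}$$

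Choose $t'\in(\theta_{j+1},\theta_j)$, with $\theta_0=\infty$, such that $t'=t$ if $j<c$ and $t'\ge t$ if $j=c$. Write $\theta_i-t=(\theta_i-t')+(t'-t)$ and use $\sum_ip_i\le c$. Comparing (B.2) with (B.3) gives

$$\sum_{i\le j}(1-p_i)+\sum_{j<i\le J}p_i+t\sum_\ell\big(z_\ell-s(f_\ell)\big)\le C\eta+o(1),\tag{B.4}$$

with $C$ independent of $J$. If $j=c$, this proves the theorem.

Otherwise $t>0$, so $z_\ell-z_\ell^{3/2}=O(\eta)$ for large $n$. Each $z_\ell$ is then within $O(\eta)$ of zero or one, and $\sum_\ell z_\ell=c-j+O(\eta)$. By (B.4), $j$ columns have squared distance $O(\eta)$ from $\operatorname{span}(v_1,\dots,v_j)$, and the others satisfy $s(f_\ell)\ge1-C\eta$.

**Step 4. Localization.** For one of these remaining columns, let $g$ retain its entries of magnitude at most $\eta$. By (B.1), $|f_\ell-g|^3\ge1-C\eta$. The vector $f_\ell-g$ has at most $\eta^{-2}$ nonzero entries. Since $\eta$ is arbitrary, the theorem follows. □

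**The coupled objective.** DTMVC minimizes $\sum_{v=1}^V\alpha_v^rE_v(F_v)$ over embeddings and simplex weights, with $r>1$ fixed, plus two bounded coupling terms with weights $\gamma$ and $\lambda$. Suppose each view satisfies the hypotheses of Theorem 2, $\gamma+\lambda=o(n)$, and $n\ll\beta_n\lesssim n^{3/2}$. The shifted energies satisfy $E_v=\beta_n\sqrt c+O(n)$ uniformly. Taylor expansion gives
$$\min_\alpha\sum_v\alpha_v^rE_v=\Big(\sum_vE_v^{-1/(r-1)}\Big)^{1-r}=V^{-r}\sum_vE_v+O(n^2/\beta_n).$$
Each view of a global minimizer is therefore within $o(n)$ of minimizing (4), and Theorem 2 applies to it.

## C PROOF OF THEOREM 3

**Step 1. The limit at fixed $b$.** Since $K^2>c$, there is a smooth frame with disjoint supports and entries strictly below $K$. Its sampled and orthonormalized version is feasible for large $n$.

Any vector with entries $O(n^{-1/2})$ satisfies $N(f)\lesssim h^{2a}|f|^2$. The tensor term is therefore $O(h^2)$ on the feasible set, and minimizers have $D_n=O(h^2)$. Lemma 4 gives precompactness.

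Step 4 of Appendix A now applies, with uniformly bounded smooth approximations and this bound on $N$ in place of Lemma 2. Every frame with supremum below $K$ is an $H^1$ limit of smooth frames with supremum below $K$. Comparison using (A.8) proves (i).

**Step 2. The perimeter limit.** Let $m$ be odd. On $[-K,K]$, the function $P(z)=z^2(K^{m-2}-z^{m-2})$ is nonnegative and vanishes only at $0$ and $K$. Define
$$I_b(u)=b^{-1/2}\sum_\ell\int\big(\sigma|\nabla u_\ell|^2+b\bar wP(u_\ell)\big)\,d\mu .$$
On frames, $\sqrt b\,I_b=J_b+cb\bar wK^{m-2}$. Put $\Psi(z)=2\int_0^z\sqrt{\sigma\bar wP}$.

*Upper bound.* Take disjoint sets $\Omega_\ell$ of finite perimeter and mass $K^{-2}$. Mollify their indicators to obtain nonnegative smooth functions with sum at most one and convergent total variations. By the coarea formula and lower semicontinuity, suitable regular superlevel sets above $1/2$ approximate the $\Omega_\ell$ in measure and in total perimeter. These smooth sets have disjoint closures.

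There are Lipschitz profiles $\phi:\mathbb R\to[0,K]$, passing from $0$ to $K$ on a bounded interval, for which $\int(\sigma\phi'^2+\bar wP(\phi))$ is arbitrarily close to $\Psi(K)$. Compose one with $\sqrt b$ times the signed distance to each smooth set, and multiply by $1-1/b$. A diagonal choice gives disjointly supported functions $v^b_\ell\to K1_{\Omega_\ell}$ in $L^2$, with suprema below $K$, such that

$$\limsup_{b\to\infty}I_b(v^b)\le\Psi(K)\sum_\ell\operatorname{Per}(\Omega_\ell).\tag{C.1}$$

It remains to make their norms exactly one. Since $cK^{-2}<1$, no nontrivial combination of the $1_{\Omega_\ell}$ is constant. By connectedness, there are smooth vector fields $\xi_j$ with $\int_{\Omega_\ell}\operatorname{div}\xi_j\,d\mu=\delta_{\ell j}$. Let $\Phi_s$ be the time-one flow of $\sum_js_j\xi_j$. The maps
$$s\mapsto\Big(\int(v_\ell^b)^2\operatorname{Jac}\Phi_s\,d\mu\Big)_\ell$$
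converge in $C^1$ near zero. The limiting map has value $(1,\dots,1)$ and derivative $K^2I_c$ at zero. By the inverse function theorem, there are $s_b\to0$ for which $v^b\circ\Phi_{s_b}^{-1}$ is a frame. This change preserves suprema and multiplies $I_b$ by $1+o(1)$. By (i), the bound (C.1) also holds for $u^b$.

*Lower bound.* The arithmetic–geometric mean inequality gives $I_b(u^b)\ge\sum_\ell\int|\nabla\Psi(u_\ell^b)|\,d\mu$. Compactness in $BV$, strict monotonicity of $\Psi$, and $|u^b_\ell|\le K$ give precompactness in $L^2$.

Since $\int P(u_\ell^b)\,d\mu=O(b^{-1/2})$, each limit has the form $K(1_{\Omega'_\ell})_\ell$. Orthonormality makes these sets disjoint, with mass $K^{-2}$. Along the convergent sequence, lower semicontinuity gives
$$\Psi(K)\sum_\ell\operatorname{Per}(\Omega_\ell')\le\liminf I_b(u^b).$$
Comparison with (C.1) proves (ii).

**Step 3. Inactivity of the bound.** Constants in this step do not depend on $K$ or $b$. Choose a smooth function $\tau$ with $\tau(z)=z$ on $[-K,K]$, $|\tau|\le2K$, and $|\tau'|\le1$. In the tensor term of (1), replace each entry $z$ by $\tau(\sqrt nz)/\sqrt n$. Minimize this modified objective subject only to orthonormality, and write $u_\ell=\sqrt nf_\ell$.

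Let $L$ be the symmetric matrix of $h^{-2}D_n$. If $bK^m$ is small, comparison with a fixed smooth frame gives $f_\ell^\top Lf_\ell\le C$. Stationarity gives
$$Lu_\ell=\sum_j\Lambda_{\ell j}u_j+y_\ell,\qquad\|y_\ell\|_\infty\le CbK^{m-1}\le1.$$
Taking inner products shows that $|\Lambda_{\ell j}|\le C$.

Define $v_i=1+\sum_\ell|u_{\ell,i}|$. Since $L$ is a graph Laplacian, $Lv\le Cv$ entrywise. With $\|v\|_r^r=n^{-1}\sum_iv_i^r$, we also have $\|v\|_2\le C$. We bound $\|v\|_\infty$ by Moser iteration.

Take $2\le r\le h^{-2}$ and put $g=v^{r/2}$. Test $Lv\le Cv$ against $v^{r-1}$ and use
$$(x-y)(x^{r-1}-y^{r-1})\ge\frac2r\,(x^{r/2}-y^{r/2})^2 .$$
This gives $D_n(g)\le Crh^2|g|^2$. The inequality $Lv\le Cv$ also bounds $v_i$ by $1+Ch^2$ times a weighted average over adjacent samples. By Jensen's inequality,

$$g_i^2\le\frac Ck\sum_{|x_j-x_i|\le Ch}g_j^2.\tag{C.2}$$

For $q=2+4/d$, (C.2) and Lemma 2 yield
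$$\sum_ig_i^q\lesssim k^{-2/d}N_q(g)\lesssim r\,n^{-2/d}|g|^q,\qquad\text{so}\qquad\|v\|_{rq/2}\le(Cr)^{2/(rq)}\|v\|_r.$$
Iterating from $r=2$ gives a convergent product of constants. Hence $\|v\|_r\le C$ at $r=h^{-2}$. Applying (C.2) once more gives $\|v\|_\infty\le(Ch^{-d})^{h^2}\|v\|_r\le C_0$.

Take $K>C_0$. Every minimizer of the modified objective then lies strictly inside the entrywise bounds. The modified and original objectives agree within these bounds, so these minimizers are exactly the constrained minimizers, and they are local minimizers of (1).

Their limit points have supremum at most $C_0<K$. By (i), they satisfy the Euler–Lagrange equation of $J_b$. The polynomial argument in Step 4 of Appendix A shows that they are not spectral. □
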